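# Central limit theorem and rates of convergence for the empirical minimum of a law-invariant risk measure in the stationary case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum, over a bounded closed convex subset of a separable Hilbert space, of a law-invariant convex risk measure of a convex Lipschitz loss, when the law is estimated from a stationary ergodic sequence. For spectral risk measures, we find the limit law of the empirical minimum under a single condition on the tails and the strong mixing coefficients. For the CVaR this is the Doukhan–Massart–Rio condition. For an arbitrary law-invariant convex risk measure that is finite on $\mathbb L^q$, $1<q<2$, the limit is the saddle value of a Gaussian process, provided the solution set is finite-dimensional, the optimal losses have connected support, and a mixing condition of Lorentz type holds. This last condition is optimal for independent data and for polynomial mixing rates, one critical rate excepted. We also give dimension-free rates for risk measures that are Lipschitz on $\mathbb L^q$. For bounded losses, independent data and $q\neq2$, they yield the exact worst-case exponent $\min(1/2,1/q)$.

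**Mathematics subject classifications (2020).** 60F05, 62G30, 62M10, 90C15

**Keywords:** Law-invariant risk measures, Superquantiles, Sample average approximation, Stationary sequences, Mixing sequences

## 1 Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary ergodic sequence with values in a Polish space and marginal law $P$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. A decision $\theta$ is chosen in a nonempty closed convex subset $\Theta$ of the unit ball of a separable Hilbert space $\mathbb H$, and produces the loss $\ell_\theta(X_0)$. Throughout, $\ell_\theta(x)$ is measurable in $x$ and convex in $\theta$, and for some measurable $H\ge1$,
$$|\ell_\theta|\le H,\qquad |\ell_\theta-\ell_{\theta'}|\le H\,\|\theta-\theta'\|. \tag{1}$$
For a real random variable $Y$, set $Q_Y(u)=\inf\{t\in\mathbb R:\mathbb P(Y>t)\le u\}$. We write $Q_\theta$ and $Q_{n,\theta}$ for this function when $Y=\ell_\theta$, under $P$ and $P_n$ respectively, and $Q$ and $Q_n$ when $Y=H$.

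A *weight* is a nonincreasing left-continuous probability density $w$ on $]0,1]$. It defines a measure $\nu_w$ on $]0,1]$ by $\nu_w([u,1])=w(u)$, and the *spectral risk measure* $Y\mapsto\int_0^1Q_Yw$. The weight $u^{-1}\mathbf 1_{]0,u]}$ gives the superquantile, or CVaR, of level $u$.

More generally, let $1<p<\infty$, with conjugate exponent $p'$. By a *risk measure on* $\mathbb L^p=\mathbb L^p([0,1])$ we mean a real-valued, convex, nondecreasing, law-invariant function $\rho$ such that $\rho(Y+c)=\rho(Y)+c$ for constants $c$. Such a function is continuous and has the Kusuoka representation (see [13] and [20, Chapter 6])
$$\rho(Y)=\max_{w\in\mathcal W}\Big(\int_0^1Q_Yw-\rho^*(w)\Big), \tag{2}$$
where $\mathcal W$ is the set of weights in $\mathbb L^{p'}$ and $\rho^*$ is the convex conjugate of $\rho$. The smallest attainable risk and its plug-in estimator are
$$v=\inf_{\theta\in\Theta}\rho(Q_\theta),\qquad v_n=\inf_{\theta\in\Theta}\rho(Q_{n,\theta}). \tag{3}$$

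When $\rho$ is the CVaR and there is no decision to make, Dedecker and Merlevède [4] proved the central limit theorem (CLT) under an optimal dependence condition. Still without decisions, general coherent risk measures are treated in [2], under geometric mixing, and in [12], for piecewise smooth laws and through weighted empirical processes.

Less is known for the optimised quantity (3), even for independent and identically distributed (iid) data and $\Theta\subset\mathbb R^d$. Shapiro obtained the limit law when $\rho$ is the expectation [18], and for finite-dimensional convex-concave problems [19]. Guigues, Krätschmer and Shapiro [10] handle risk measures whose representation (2) involves finitely many CVaR levels. Composite functionals are studied in [6], semideviations and divergence risk measures in [11], and spectral-risk portfolios, under regularity conditions, in [21]. Some of these papers allow non-convex losses, which we do not. For general $\rho$, Bartl and Tangpi [1] obtained rates slower than $n^{-1/2}$ and left the correct exponent open. We know of no limit law for (3) with a general $\rho$.

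Our approach rests on two inequalities. Set $K_\theta(u)=\int_0^uQ_\theta$ and $K_{n,\theta}(u)=\int_0^uQ_{n,\theta}$, so that $\int_0^1Q_\theta w=\int K_\theta\,d\nu_w$. Let
$$h_u(\theta,t)=ut+(\ell_\theta-t)_+\quad(0<u<1),\qquad h_1(\theta,t)=\ell_\theta .$$
The formula of Rockafellar and Uryasev [16] reads
$$K_\theta(u)=\min_tPh_u(\theta,t),\qquad K_{n,\theta}(u)=\min_tP_nh_u(\theta,t). \tag{4}$$
For $u<1$, the first minimum is attained exactly on $[Q_\theta(u),Q_\theta(u-)]$. A function $t$ with $t(u)$ in this interval for every $u$ will be called a *version* of $Q_\theta$. For any version,
$$K_{n,\theta}(u)-K_\theta(u)\le(P_n-P)h_u(\theta,t(u)). \tag{5}$$
In the other direction, Lemma 14 of the Appendix associates with a measure $\nu$ some functions $\zeta_u$ with values in $[0,1]$, and a minorant $\tilde\ell_\theta$ of the loss that is affine in $\theta$, such that for all $\theta$ simultaneously
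$$\int K_{n,\theta}\,d\nu-\min_{\theta'\in\Theta}\int K_{\theta'}\,d\nu\ \ge\int\Big((P_n-P)(\zeta_u\tilde\ell_\theta)-Q_{n,\theta}(u)\,(P_n-P)\zeta_u\Big)\nu(du). \tag{6}$$
The pair (5)–(6) takes the place of the decomposition in [4, Lemma 19]. For an expected loss, lower bounds through an affine minorant appear in [9]. Since $\zeta_u$ does not depend on $\theta$, no uniform limit theorem over $\Theta$ is needed. This matters, because under (1) even the uniform law of large numbers can fail in infinite dimension [17].

Dependence is measured by $\alpha(0)=1$ and
$$\alpha(k)=\sup_B\big\|\mathbb P(X_k\in B\mid X_i,\,i\le0)-P(B)\big\|_1,\qquad k\ge1,$$
the supremum being over Borel sets. This coefficient is weaker than Rosenblatt's, since a single future observation is involved. It is stronger than the main coefficient of [4], which only involves half-lines. Put $\alpha^{-1}(u)=\sum_{k\ge0}\mathbf 1_{u<\alpha(k)}$ and
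$$\|f\|_{2,\alpha}^2=\int_0^1\alpha^{-1}Q_{|f|}^2,\qquad A(u)^2=\int_0^u\alpha^{-1}Q^2 . \tag{7}$$
Thus $A(1)<\infty$ is the condition of Doukhan, Massart and Rio [7] for $H$. Let $Z_n(f)=\sqrt n(P_n-P)f$. By [5], on the space $\{\|f\|_{2,\alpha}<\infty\}$ the finite-dimensional laws of $Z_n$ converge to those of a centred linear Gaussian process $Z$ with
$$\operatorname{Var}Z(f)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(X_0),f(X_k)).$$

Section 2 contains the limit theorems and a discussion of their optimality. Section 3 gives non-asymptotic rates. The proofs are in Section 4, except that of (6), which is in the Appendix.

## 2 Central limit theorem

Write $T_n=\sqrt n(v_n-v)$, and let $S$ be the set of minimisers of $\theta\mapsto\rho(Q_\theta)$. For a weight $w$, define the set of influence functions
$$\Phi_w=\Big\{\int h_u(\theta,t(u))\,\nu_w(du)\ :\ \theta\in S,\ t\text{ a version of }Q_\theta\Big\}.$$
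We begin with spectral risk measures, for which one integrability condition is enough.

**Theorem 1** *Let $\rho$ be the spectral risk measure with weight $w$, and assume that*
$$\int A(u)\,\nu_w(du)<\infty. \tag{8}$$
*Then $T_n$ converges in distribution to $\operatorname{ess\,inf}_{\phi\in\Phi_w}Z(\phi)$, which is almost surely finite. If $\Phi_w=\{\phi\}$, then $T_n=Z_n(\phi)+o_{\mathbb P}(1)$.*

**Remark 2** If $w$ is bounded, then $\nu_w$ is finite and (8) reduces to $A(1)<\infty$. So minimising a CVaR over a possibly infinite-dimensional set requires only the condition used for the CLT for the sample mean of $H$.

Now let $\rho$ be a risk measure on $\mathbb L^p$, with $PH^p<\infty$. Set
$$L(\theta,w)=\int_0^1Q_\theta w-\rho^*(w),\qquad M=\Big\{w\in\mathcal W:\min_{\theta\in\Theta}L(\theta,w)=v\Big\}.$$
The sets $S$ and $M$ are convex and nonempty (see Section 4.1). We give $M$ the distance of $\mathbb L^{p'}$, and we put $\phi_{\theta,w}=\int h_u(\theta,Q_\theta(u))\,\nu_w(du)$. Our main result is the following.

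**Theorem 3** *Let $p>2$, define $q\in\,]1,2[$ by $1/q=1/p+1/2$, and let $\rho$ be a risk measure on $\mathbb L^p$. Assume that*
$$\int_0^1\Big(\frac{\alpha^{-1}(u)}u\Big)^{q/2}Q(u)^q\,du<\infty, \tag{9}$$
*which implies $PH^p<\infty$. Assume also that:*

*(a) for each $\theta\in S$, $\rho$ is Lipschitz for the norm $\|\cdot\|_q$ on some $\mathbb L^p$-neighbourhood of $Q_\theta$;*

*(b) for $\theta\in S$ and $w\in M$, the functions $Q_\theta$ and $w$ have no common discontinuity in $]0,1[$;*

*(c) $S$ spans a finite-dimensional space.*

*Then $S\times M$ is compact, the process $Z(\phi_{\theta,w})$ has a continuous version on it, and*
$$T_n\to^{\mathcal D}\min_{\theta\in S}\max_{w\in M}Z(\phi_{\theta,w})=\max_{w\in M}\min_{\theta\in S}Z(\phi_{\theta,w}). \tag{10}$$

**Remark 4** Assumption (a) holds for *every* risk measure on $\mathbb L^q$, since continuous convex functions are locally Lipschitz.

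It also covers risk measures that are not finite on $\mathbb L^q$. Take the mean-semideviation $\mathbb EY+c\|(Y-\mathbb EY)_+\|_r$, with $0\le c\le1$, $r>1$ and $p=2r$. Near a non-constant $Y$, its gradient is bounded in $\mathbb L^{2r/(r-1)}=\mathbb L^{q'}$. So (a) holds if no optimal loss is constant.

Assumption (b) holds whenever the optimal losses have connected support. For the CVaR it is the continuity assumption of [4]. Assumption (c) holds if $\mathbb H=\mathbb R^d$ or if the minimiser is unique.

**Remark 5** If $P(H>x)=O(x^{-m})$ and $\alpha(k)=O(k^{-a})$, then (9) holds as soon as $1/m+1/(2a)<1/p$. For iid data, (9) says that $H$ belongs to the Lorentz space $\mathbb L^{p,q}$.

**Remark 6** If $S$ and $M$ are singletons, the limit (10) is normal. In all cases, if the sequence is also strongly mixing in Rosenblatt's sense, the subsampling method of [15] applies. With block length $b\to\infty$ and $b=o(n)$, it consistently estimates the limiting distribution function at its continuity points, without knowledge of $S$ or $M$.

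We now discuss the optimality of (9), using the Markov chain of [7], which also serves in [4]. Let $a\in\,]1,\infty]$. From $u\in\,]0,1[$, the chain stays at $u$ with probability $1-u^{1/a}$, and otherwise moves to an independent point with density $(1+1/a)x^{1/a}$. Its invariant law is uniform and it is ergodic. For $a<\infty$, $\alpha(k)$ is of exact order $k^{-a}$ (see [4, Theorem 5]), and for $a=\infty$ the variables are iid. In both cases $\alpha^{-1}(u)$ is of exact order $u^{-1/a}$.

**Theorem 7** *Let $q>1$ and $\gamma=1/q-1/2-1/(2a)$, and let $(X_i)$ be the above stationary chain. Let $\Theta$ be a single point, and let the loss be a continuous nonincreasing function $f=H\ge1$.*

*1. If $\gamma>0$, $A(1)<\infty$ and (9) fails, there is a risk measure, Lipschitz on $\mathbb L^q$, for which $(T_n)$ is not tight.*

*2. If $\gamma<0$, the same conclusion holds for some bounded $f$.*

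When $A(1)=\infty$, the CLT already fails for the expectation (see [7, Theorem 5]; the iid case is classical). Hence, for these chains and losses and for $\gamma>0$, condition (9) is necessary and sufficient for (10) to hold for all risk measures on $\mathbb L^q$. Item 2 shows that no such statement holds for $q>2$, even with bounded iid losses. The case $\gamma=0$ is not treated here.

## 3 Rates of convergence

The next result needs neither (b) nor (c), and holds for every $q>1$. From now on, let $u_j=2^{-j}$ and $a_j=2^{j/q'}A(u_j)$.

**Theorem 8** *Let $q>1$ and $\bar q=\min(q,2)$. Let $\rho$ be an $R$-Lipschitz risk measure on $\mathbb L^q$. Assume that $PH^q<\infty$ and $A(1)<\infty$. Then, for a universal constant $C$ and all $n,J\ge1$,*
$$\mathbb E|v_n-v|\le CR\bigg(\frac1{\sqrt n}\Big(\sum_{j=0}^Ja_j^{\bar q}\Big)^{1/\bar q}+\Big(\int_0^{u_J}Q^q\Big)^{1/q}\bigg). \tag{11}$$
*In particular:*

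*1. If $q<2$ and (9) holds, then $\mathbb E|v_n-v|=O(n^{-1/2})$.*

*2. Suppose that $Q(u)=O(u^{-1/m})$ and $\alpha^{-1}(u)=O(u^{-1/a})$, with $q<m\le\infty$, $1<a\le\infty$ and $1/a+2/m<1$. If $\kappa=(1/q-1/m)/(1+1/a)$ differs from $1/2$, then $\mathbb E|v_n-v|=O(n^{-\min(\kappa,1/2)})$.*

**Remark 9** Positively homogeneous risk measures on $\mathbb L^q$ are Lipschitz. If $H\le c$, the Lipschitz assumption can be dropped for any risk measure on $\mathbb L^q$. Indeed, a subgradient $w$ at a point $Y$ with $|Y|\le c$ satisfies $\int wY'\le\rho(Y')-\rho(0)+2c$ for all $Y'$. So $\|w\|_{q'}\le R$ for some $R=R(\rho,c)$, and (2) may be restricted to such weights.

For bounded losses, iid data and $q\ne2$, we therefore get the rate $n^{-\min(1/2,1/q)}$, uniformly in $P$ and in the dimension. For bounded losses that are affine in $\theta\in\mathbb R^d$, [1, Theorem 1.7] gives $n^{-1/(2q)}$, while [1, Proposition 1.9] shows that $n^{-1/q}$ cannot be beaten in general. Nor can $n^{-1/2}$, by the CLT for the mean. So the exponent left open in [1] is $\min(1/2,1/q)$.

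## 4 Proofs

The symbol $\ll$ denotes an inequality up to a universal constant, and $\bar u=\min(u,1-u)$. We let $\mathcal W_R$ be the set of weights with $\|w\|_{q'}\le R$. The loss is extended to $\mathbb H$ by $\inf_{\theta'\in\Theta}(\ell_{\theta'}+H\|\theta-\theta'\|)$, which is convex and $H$-Lipschitz.

### 4.1 Preliminaries

We use three known results.

**Minimax theorem** [8]. If a real function $F(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.

**Subgradients of integrals** [3, Theorem 2.7.2]. Let $f_\theta(x)$ be integrable in $x$, and convex and Lipschitz in $\theta\in\mathbb H$ with an integrable Lipschitz constant. Then every subgradient of $\theta\mapsto Pf_\theta$ at $\theta_0$ equals $Ps$, where $s$ is measurable and $s(x)$ is a subgradient of $\theta\mapsto f_\theta(x)$ at $\theta_0$ for almost all $x$. In particular, measurable subgradients exist.

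**Variance bound.** For $f$ with values in a separable Hilbert space, the covariance of $f(X_0)$ and $f(X_k)$ is $\ll\int_0^{\alpha(k)}Q_{|f|}^2$ in absolute value, where $|f|$ is the norm of $f$ (see [14]). Hence
$$\mathbb E|Z_n(f)|^2\ll\|f\|_{2,\alpha}^2 . \tag{12}$$
If $\|f\|_{2,\alpha}<\infty$, then $(Z_n(f))$ is tight. To see this, apply (12) to the projection of $f$ on the orthogonal complement of the first $k$ basis vectors, and let $k\to\infty$ by dominated convergence.

The function $\theta\mapsto\rho(Q_\theta)$ is convex and lower semicontinuous, and $\Theta$ is weakly compact. So $S$ is nonempty, closed and convex. For $\rho$ on $\mathbb L^p$, the minimax theorem gives $\sup_w\min_\theta L(\theta,w)=v$. Since $\rho$ is bounded near $Q_\theta$, the closed convex set $\{w:L(\theta,w)\ge v-1\}$ is bounded in $\mathbb L^{p'}$. The supremum is therefore attained, and $M$ is nonempty, closed and convex. For $\theta\in S$ and $w\in M$ we have $L(\theta,w)=v$, so $w$ is a subgradient of $\rho$ at $Q_\theta$.

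**Lemma 10** *Assume that $A(1)<\infty$, and let $V(u)=\int_0^u\alpha^{-1}$.*

*(i) If $0\le\zeta\le1$, $P\zeta\le u$ and $|f|\le\zeta H$, then $\|f\|_{2,\alpha}\le A(u)$ and $\|\zeta\|_{2,\alpha}^2\le V(u)$.*

*(ii) $V(u)\,u^{-1}\int_0^uQ^2\le A(u)^2$. In particular, $V(u)Q(u/4)^2\le4A(u)^2$.*

*(iii) $\mathbb E\int_0^uQ_n^r\le\int_0^uQ^r$ for $r\ge1$.*

*(iv) If $t$ is a version of $Q_\theta$, then $|t(u)|\le Q(x)$ and $|Q_{n,\theta}(u)|\le Q_n(x)$ for $x<\bar u$. Moreover, $\|h_u(\theta,t(u))\|_{2,\alpha}\ll A(u)$.*

**Proof.** For (i), note that $\int_0^{\alpha(k)}Q_{|f|}^2$ is at most $\int_0^{\alpha(k)}Q^2$, and at most $P(\zeta H^2)\le\int_0^uQ^2$. Sum the smaller of the two bounds over $k$. Taking $H=1$ gives the second claim.

Item (ii) is Chebyshev's inequality for two nonincreasing functions. Item (iii) follows by taking expectations in (5), written for $H^r$.

The first part of (iv) follows from $-H\le\ell_\theta\le H$. Let $t=t(u)$. If $u\le1/2$, the quantile function of $(\ell_\theta-t)_+$ is at most $2Q\mathbf 1_{]0,u[}$, so this function has norm at most $2A(u)$. Likewise $\|(t-\ell_\theta)_+\|_{2,\alpha}\le2A(1-u)$ if $u\ge1/2$. The constant $\bar ut$ has squared norm $\bar u^2t^2V(1)\le t^2V(\bar u)\le A(\bar u)^2$. This settles the case $u\le1/2$. For $u>1/2$, use $h_u(\theta,t)=\ell_\theta-(1-u)t+(t-\ell_\theta)_+$ and $A(1)^2\le2A(1/2)^2$. ∎

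The norm $\|\cdot\|_{2,\alpha}$ is a supremum of weighted $\mathbb L^2$ norms, so it satisfies Minkowski's integral inequality. By (iv), condition (8) implies $\|\phi\|_{2,\alpha}<\infty$ for all $\phi\in\Phi_w$.

Next, let $\nu$ satisfy $\int A\,d\nu<\infty$. Since $\int_0^uQ\le A(u)$, Lemma 14 applies. With its notation, put
$$\Lambda_n(u;\theta,t)=Z_n(\zeta_u\tilde\ell_\theta)-tZ_n(\zeta_u),$$
$$D_n(u)=|Z_n(\zeta_u\ell_{\theta_0})|+2\|Z_n(\zeta_us)\|+\Big(\frac1{\bar u}\int_0^{\bar u}(Q^2+Q_n^2)\Big)^{1/2}|Z_n(\zeta_u)|.$$
The terms in $Z_n(\zeta_u)$ are absent for $u=1$. By (12) and Lemma 10(i), applied to $\zeta_u$ or to $1-\zeta_u$, we have $\|Z_n(\zeta_u)\|_2^2\ll V(\bar u)$. The Cauchy–Schwarz inequality and Lemma 10 then give
$$|\Lambda_n(u;\theta,t(u))|\le D_n(u),\qquad\mathbb ED_n(u)\ll A(u), \tag{13}$$
for all $\theta\in\Theta$, whenever $t$ is $Q_{n,\theta}$ or a version of $Q_\theta$.

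### 4.2 Proof of Theorem 1

The main step is a lower bound, which will also serve for Theorem 3. In the spectral case, read $\mathcal W=M=\{w\}$ and $\rho^*(w)=0$.

**Proposition 11** *Let $\rho$ be as in Theorem 1, or a risk measure on $\mathbb L^p$ with $PH^p<\infty$. Let $w\in M$ satisfy (8). For each $\varepsilon>0$ there is a finite set $\Phi'\subset\Phi_w$ such that*
$$\limsup_{n\to\infty}\mathbb P\Big(T_n<\min_{\phi\in\Phi'}Z_n(\phi)-\varepsilon\Big)\le\varepsilon .$$

**Proof.** Apply Lemma 14 to $\nu=\nu_w$, for which $m_\nu=v+\rho^*(w)$. Choose $\theta_n$ measurably, in a countable dense subset of $\Theta$, with $\rho(Q_{n,\theta_n})\le v_n+1/n$. Put $t_n=Q_{n,\theta_n}$.

We have $\limsup v_n\le v$ almost surely. In the spectral case this follows from $v_n\le P_n\phi\to v$ for $\phi\in\Phi_w$. In the other case it follows from the continuity of $\rho$, because $Q_{n,\theta}\to Q_\theta$ in $\mathbb L^p$ almost surely, by the ergodic theorem.

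*Step 1: limit points.* Since $|t_n(u)|\le P_nH/\bar u$, Helly's theorem shows that, almost surely, every subsequence has a further subsequence along which $\theta_n\to\theta\in\Theta$ weakly and $t_n\to t$ pointwise. We claim that, outside one null set, every such subsequence satisfies
$$\liminf K_{n,\theta_n}(u)\ge Ph_u(\theta,t(u))\quad\text{for all }u\in\,]0,1]. \tag{14}$$

Take $(\theta',t')$ in a countable dense subset of $\Theta\times\mathbb R$, and a measurable subgradient $s'$ of $(\ell_\cdot-t')_+$ at $\theta'$. Then
$$P_n(\ell_{\theta_n}-t_n(u))_+\ge P_n(\ell_{\theta'}-t')_++\langle P_ns',\theta_n-\theta'\rangle-|t_n(u)-t'| .$$
By the ergodic theorem, $P_ns'\to Ps'$ in norm. So the lower limit of the left side is at least
$$P(\ell_{\theta'}-t')_+-\|\theta-\theta'\|\,PH-|t(u)-t'|.$$
Letting $(\theta',t')\to(\theta,t(u))$ proves (14) for $u<1$. For $u=1$, use a subgradient of the loss itself.

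As $K_{n,\theta_n}(u)\ge-uP_nH$ and $\int u\,\nu_{w'}(du)=1$, Fatou's lemma gives, for every $w'\in\mathcal W$,
$$v\ge\limsup\rho(Q_{n,\theta_n})\ge\int Ph_u(\theta,t(u))\,\nu_{w'}(du)-\rho^*(w')\ge L(\theta,w').$$
Hence $\theta\in S$. For $w'=w$ the two ends are equal. By (4), $t$ therefore coincides $\nu$-almost everywhere with a version of $Q_\theta$.

*Step 2: identification.* Let $\mathcal Y$ be the set of pairs $y=(\theta,t)$ with $\theta\in S$ and $t$ a version of $Q_\theta$. Let $\phi_y$ be the corresponding element of $\Phi_w$. For $y\in\mathcal Y$, integrate inequality (19) of Lemma 14, with $t=t(u)$, against $\nu\otimes P$. The left side gives $m_\nu$, and the right side gives at least $m_\nu$. So (19) is an equality almost everywhere, and
$$Z_n(\phi_y)=\int\Lambda_n(u;\theta,t(u))\,\nu(du)\quad\text{a.s.} \tag{15}$$

*Step 3: reduction to a finite set.* Let $I=[\delta,1-\delta]\cup\{1\}$ and $r_n=\int_{I^c}D_n\,d\nu$. By (8) and (13), we can fix $\delta$ so that $\mathbb P(r_n>\varepsilon/4)\le\varepsilon/2$ for all $n$. In the Hilbert space $\mathbb K=\mathbb H\times\mathbb L^2([\delta,1-\delta],\nu)$,
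$$\int_I\Lambda_n(u;\theta,t(u))\,\nu(du)=c_n+\langle\Gamma_n,(\theta,t)\rangle .$$
Here $c_n$ does not depend on $(\theta,t)$, and $\Gamma_n=Z_n(g)$ with $g=\big(s\int_I\zeta_u\,\nu(du),-\zeta_\cdot\big)$. The norm of $g$ is at most a constant times $H$. So there is a compact set $\mathcal C\subset\mathbb K$ with $\mathbb P(\Gamma_n\notin\mathcal C)\le\varepsilon/2$ for all $n$.

Consider the seminorm $\sup_{k\in\mathcal C}|\langle k,\cdot\rangle|$. For this seminorm, bounded subsets of $\mathbb K$ are totally bounded and weakly convergent sequences converge. Let $\mathcal Y'\subset\mathcal Y$ be a finite $\varepsilon/8$-net of $\mathcal Y$. By Step 1, almost surely, $(\theta_n,t_n)$ is eventually within $\varepsilon/4$ of $\mathcal Y'$. When this happens and $\Gamma_n\in\mathcal C$, relations (6), (13) and (15) give
$$T_n+n^{-1/2}\ge c_n+\langle\Gamma_n,(\theta_n,t_n)\rangle-r_n\ge\min_{y\in\mathcal Y'}Z_n(\phi_y)-\varepsilon/4-2r_n .$$
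The proposition follows. ∎

We now prove Theorem 1. By (5), $T_n\le Z_n(\phi)$ almost surely for every $\phi\in\Phi_w$. Choose increasing finite sets $\Phi^k\subset\Phi_w$ such that $\Phi^k$ contains the set given by Proposition 11 for $\varepsilon=1/k$, and such that $\min_{\Phi^k}Z$ decreases to the essential infimum. Then
$$\limsup_n\mathbb P\big(|T_n-\min\nolimits_{\Phi^k}Z_n|>1/k\big)\le1/k,\qquad\min\nolimits_{\Phi^k}Z_n\to^{\mathcal D}\min\nolimits_{\Phi^k}Z .$$
In particular $(T_n)$ is tight. Since $\min_{\Phi^k}Z_n\ge T_n$ for all $k$, the essential infimum is almost surely finite. Both assertions follow by letting $k\to\infty$. ∎

### 4.3 Proof of Theorem 3

The function $r=\sqrt{\alpha^{-1}}\,Q$ is nonincreasing, and (9) means that $\tau_j=u_j^{1/p}r(u_{j+1})$ satisfies $\sum\tau_j^q<\infty$. Hence $\sum\tau_j^p<\infty$, and $PH^p<\infty$. Since $q\le2$ and $1/2=1/p+1/q'$,
$$a_j^q\le2^{jq/q'}\sum_{i\ge j}\big(u_i^{1/2}r(u_{i+1})\big)^q=\sum_{i\ge j}2^{-(i-j)q/q'}\tau_i^q,\qquad\text{so}\quad\sum_ja_j^q<\infty. \tag{16}$$

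For any weight and any $q>1$, we have $\nu_w(]u_{j+1},u_j])\le w(u_{j+1})$ and $\sum_ju_jw(u_{j+1})^{q'}\le4\|w\|_{q'}^{q'}$. So, for $x_j\ge0$, Hölder's inequality gives
$$\sum_jx_j\,\nu_w(]u_{j+1},u_j])\le4\|w\|_{q'}\Big(\sum_j(2^{j/q'}x_j)^q\Big)^{1/q}. \tag{17}$$
By (16) and (17), every weight in $\mathbb L^{q'}$ satisfies (8).

For fixed $\theta$, put $b_n(u)=Z_n(h_u(\theta,Q_\theta(u)))$ and $\beta_n(x)=Z_n(\mathbf 1_{\ell_\theta>x})$. Then $b_n(u)=\int_{Q_\theta(u)}^\infty\beta_n(x)\,dx$, with the convention $Q_\theta(1)=-\infty$.

**Lemma 12** *Assume only that $A(1)<\infty$. Let $b^*_{n,0}=|b_n(1)|$ and, for $j\ge1$,*
$$b^*_{n,j}=\sup_{u_{j+1}\le u\le u_j}\big(|b_n(u)|+|b_n(1-u)-b_n(1)|\big).$$
*Then $\|b^*_{n,j}\|_2\ll A(u_j)$ for all $j\ge0$.*

**Proof.** The case $j=0$ is (12). For $j\ge1$ and $u\in[u_{j+1},u_j]$,
$$|b_n(u)|\le|b_n(u_j)|+\int_{Q_\theta(u_j)}^{Q_\theta(u_{j+1})}|\beta_n(x)|\,dx .$$
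The interval of integration has length at most $2Q(u_{j+2})$. On it, $P(\ell_\theta>x)\le u_j$, so $\|\beta_n(x)\|_2^2\ll V(u_j)$. Lemma 10(ii) and (iv) give the required bound. The same argument, applied to the lower tail, handles $b_n(1-u)-b_n(1)=Z_n((Q_\theta(1-u)-\ell_\theta)_+)$. ∎

Fix $\theta\in S$. Let $\mathcal U$ be an open neighbourhood as in (a), with Lipschitz constant $R$. Every subgradient of $\rho$ at a point of $\mathcal U$ has $\mathbb L^{q'}$ norm at most $R$. In particular $M\subset\mathcal W_R$. Since $q'>p'$, Helly's theorem and uniform integrability show that $\mathcal W_R$ is compact in $\mathbb L^{p'}$, and so is $M$. For $w\in\mathcal W_R$, put $B_n(w)=\int b_n\,d\nu_w$, which equals $Z_n(\phi_{\theta,w})$ almost surely.

**Lemma 13** *With outer expectations if necessary,*
$$\lim_{\eta\to0}\sup_n\mathbb E\sup\big\{|B_n(w)-B_n(w')|:\ w\in M,\ w'\in\mathcal W_R,\ \|w-w'\|_{p'}\le\eta\big\}=0 .$$

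**Proof.** Let $\chi$ be equal to $0$ on $[0,u_{J+1}]$, to $1$ on $[u_J,1]$, and affine in between. Put $B_n^J(w)=\int\chi b_n\,d\nu_w$. By (17), Lemma 12 and Jensen's inequality,
$$\mathbb E\sup_{\mathcal W_R}|B_n-B_n^J|\ll R\Big(\sum_{j\ge J}a_j^q\Big)^{1/q}.$$
By (16), it is enough to prove the lemma for $B_n^J$ with $J$ fixed.

Let $y(x)=P(\ell_\theta>x)$ and $\sigma(x)=V(\min(y(x),1-y(x)))^{1/2}$. Then $\|\beta_n(x)\|_2\ll\sigma(x)$, and
$$\int_{\mathbb R}\sigma\le2\sum_{j\ge0}Q(u_{j+1})V(u_j)^{1/2}\ll\sum_{j\ge0}A(u_j)<\infty .$$
Since $Q_\theta(u)\le x$ if and only if $y(x)\le u$, Fubini's theorem gives $B_n^J(w)=\int_{\sigma>0}\beta_nk_w$, where
$$k_w(x)=\int_{[y(x),1]}\chi\,d\nu_w=\chi(y(x))\,w(y(x))+\int_{y(x)}^1\chi'w\ \in[0,2^{J+1}].$$
Consequently,
$$|B_n^J(w)-B_n^J(w')|^2\le\int_{\sigma>0}\frac{\beta_n^2}\sigma\ \cdot\int(k_w-k_{w'})^2\sigma .$$
The first factor has bounded expectation. As $M$ is compact, it remains to show that the map $w\mapsto k_w$, from $\mathcal W_R$ to $\mathbb L^2(\sigma\,dx)$, is continuous at each $w\in M$.

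If $w_i\to w$ in $\mathbb L^{p'}$, then $w_i(u)\to w(u)$ at each continuity point $u\in\,]0,1[$ of $w$. If $u$ is one of the countably many discontinuities of $w$, the set $\{x:y(x)=u\}$ has length $Q_\theta(u-)-Q_\theta(u)$, which is zero by (b). So $k_{w_i}\to k_w$ almost everywhere on $\{\sigma>0\}$, and dominated convergence applies. ∎

*Step 1: upper bound.* We prove that, for each $\theta\in S$,
$$T_n\le\max_{w\in M}B_n(w)+o_{\mathbb P}(1). \tag{18}$$
Let $M^\eta$ be the open $\eta$-neighbourhood of $M$ in $\mathcal W_R$. For $w\notin M$ we have $\min_{\theta'}L(\theta',w)<v$, and each $L(\theta',\cdot)$ is upper semicontinuous. By compactness, there are $c>0$ and $\theta^1,\dots,\theta^k\in\Theta$ such that
$$\min_{1\le i\le k}L(\theta^i,w)\le v-c\quad\text{for all }w\in\mathcal W_R\setminus M^\eta .$$

Put $\theta^0=\theta$, and define $L_n$ as $L$, with $Q_{n,\cdot}$ in place of $Q_\cdot$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_k)$, consider the nonincreasing function
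$$Y_{n,\lambda}=(1-\delta)Q_{n,\theta}+\delta\sum_i\lambda_iQ_{n,\theta^i}.$$
Each $Q_{n,\theta^i}$ converges in $\mathbb L^p$. So we can fix $\delta\in\,]0,1[$ such that, almost surely for large $n$, all the $Y_{n,\lambda}$ lie in $\mathcal U$. The maximum in (2) for $Y_{n,\lambda}$ is then attained in $\mathcal W_R$. Use the decision $(1-\delta)\theta+\delta\sum_i\lambda_i\theta^i$ and the convexity of $L_n(\cdot,w)$ to get
$$v_n\le\rho(Y_{n,\lambda})=\max_{w\in\mathcal W_R}\Big((1-\delta)L_n(\theta,w)+\delta\sum_i\lambda_iL_n(\theta^i,w)\Big).$$
Minimise over $\lambda$. By the minimax theorem and the compactness of $\mathcal W_R$, there is $w_n\in\mathcal W_R$ with
$$v_n\le(1-\delta)L_n(\theta,w_n)+\delta\min_{0\le i\le k}L_n(\theta^i,w_n)\le L_n(\theta,w_n).$$

Now $L_n(\theta^i,w)\le L(\theta^i,w)+o(1)$, uniformly on $\mathcal W_R$. If $w_n\notin M^\eta$, the first inequality therefore gives $v_n\le v-\delta c+o(1)$. By Proposition 11, the probability of this tends to zero. If $w_n\in M^\eta$, the second inequality, (5) and $L(\theta,w_n)\le v$ give $T_n\le B_n(w_n)\le\sup_{M^\eta}B_n$. Letting $\eta\to0$ and using Lemma 13, we obtain (18).

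*Step 2: for $w\in M$, the map $\theta\mapsto\phi_{\theta,w}\in\mathbb L^1(P)$ is affine on $S$.* Let $\theta=\lambda\theta'+(1-\lambda)\theta''$ with $\theta',\theta''\in S$, and put $t=\lambda Q_{\theta'}+(1-\lambda)Q_{\theta''}$. By convexity,
$$h_u(\theta,t(u))\le\lambda h_u(\theta',Q_{\theta'}(u))+(1-\lambda)h_u(\theta'',Q_{\theta''}(u)).$$
The right side has $\nu_w\otimes P$-integral $v+\rho^*(w)$. By (4), the integral of the left side is at least $\int K_\theta\,d\nu_w$, which is the same number. So equality holds almost everywhere, and $t(u)$ is a minimiser in (4) for $\nu_w$-almost all $u$. By (b), $t=Q_\theta$ $\nu_w$-almost everywhere on $]0,1[$, which proves the claim.

*Step 3: conclusion.* By (c), $S$ is compact. Choose points $\vartheta_0,\dots,\vartheta_d$ of $S$ forming an affine basis of its affine hull, with barycentric coordinates $\lambda_i(\theta)$. Let $B_n^i$ be the process $B_n$ associated with $\vartheta_i$, and put
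$$\mathbb B_n(\theta,w)=\sum_i\lambda_i(\theta)B_n^i(w).$$
By Step 2, $\mathbb B_n(\theta,w)=Z_n(\phi_{\theta,w})$ almost surely for each $(\theta,w)\in S\times M$. By Lemma 13, $\mathbb B_n$ has continuous paths and is tight in $C(S\times M)$. It therefore converges in law to a continuous version of $Z(\phi_{\theta,w})$.

By (b), $\Phi_w=\{\phi_{\theta,w}:\theta\in S\}$. So Proposition 11 and (18) give, for each fixed $(\theta,w)\in S\times M$,
$$\min_S\mathbb B_n(\cdot,w)-o_{\mathbb P}(1)\le T_n\le\max_M\mathbb B_n(\theta,\cdot)+o_{\mathbb P}(1).$$
Apply this on finite nets of $S$ and $M$. By tightness,
$$\max_M\min_S\mathbb B_n-o_{\mathbb P}(1)\le T_n\le\min_S\max_M\mathbb B_n+o_{\mathbb P}(1).$$
Since $\mathbb B_n$ is affine in each variable, its max-min and min-max coincide. The continuous mapping theorem gives (10). ∎

### 4.4 Proof of Theorem 7

In this proof, $c$ and $C$ are positive constants depending only on $q$ and $a$. In both items $f\in\mathbb L^q$, because $\gamma>0$ forces $q<2$. Define
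$$\rho(Y)=\sup_{w\in\mathcal W_2}\int_0^1(Q_Y-f)\,w .$$
This is a $2$-Lipschitz risk measure on $\mathbb L^q$, and $v=0$. Put $d_j=f(u_{j+1})-f(u_j)$. We show that $(T_n)$ is not tight if $\sum_{j\ge1}(2^{-j\gamma}d_j)^q=\infty$.

Let $x_1,\dots,x_J\ge0$ with $\sum x_j^{q'}\le c$, and put
$$w=1+\sum_{j=1}^Jx_j2^{j/q'}\big(\mathbf 1_{]0,u_j]}-u_j\big).$$
On $]u_{i+1},u_i]$ we have $1-\sum_jx_j2^{-j/q}\le w\le1+\sum_{j\le i}x_j2^{j/q'}$. By Young's convolution inequality, $w\in\mathcal W_2$ if $c$ is small enough. Let $\Delta_{n,j}=\sqrt n(K_{n,\theta}-K_\theta)(u_j)$. Optimising over $(x_j)$, we get
$$T_n\ge c\Big(\sum_{j=1}^J(2^{j/q'}\Delta_{n,j})_+^q\Big)^{1/q}-C|\Delta_{n,0}| .$$
By the last assertion of Theorem 1, $(\Delta_{n,j})_{0\le j\le J}$ converges in law to $(Z(f_j))_{0\le j\le J}$, where $f_0=f$ and $f_j=(f-f(u_j))_+$ for $j\ge1$.

Let $\Pi$ be the transition operator and $\mu(u)=u^{-1/a}$. If $g$ is bounded and centred, a direct computation gives $(I-\Pi)(\mu g)=g$. Moreover, $\Pi^k(\mu g)$ converges to a constant in $\mathbb L^1$, since $\alpha(k)\to0$. Hence $\sum_{k\ge0}\int g\,\Pi^kg=\int\mu g^2$, that is,
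$$\operatorname{Var}Z(g)=\int_0^1(2\mu-1)g^2 .$$
By truncation, this extends to all centred $g$ with $\|g\|_{2,\alpha}<\infty$.

For $j\ge1$, the function $f_j$ vanishes on $[u_j,2u_j[$ and is at least $d_j$ on $]0,u_{j+1}]$. So $|f_j-\int f_j|\ge d_j/2$ on one of these two intervals. It follows that
$$2^{j/q'}\|Z(f_j)\|_2\ge c\,2^{j/q'}u_j^{1/2-1/(2a)}d_j=c\,2^{-j\gamma}d_j .$$
Let $\Sigma_J=\sum_{j=1}^J(2^{j/q'}Z(f_j))_+^q$. Then $\mathbb E\Sigma_J\to\infty$. As the variables are Gaussian, $\|\Sigma_J\|_2\le C\,\mathbb E\Sigma_J$, and the Paley–Zygmund inequality gives $\mathbb P(\Sigma_J>\mathbb E\Sigma_J/2)\ge c$ for all large $J$. Thus $(T_n)$ is not tight.

If $\gamma<0$, any continuous nonincreasing $f\ge1$ with $d_j=j^{-2}$ is bounded and makes the series diverge. This proves Item 2. If $\gamma>0$ and the series converges, then $f(u_j)=f(u_1)+\sum_{1\le i<j}d_i$ and Young's inequality give $\sum_j(2^{-j\gamma}f(u_j))^q<\infty$, which is (9). This proves Item 1. ∎

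### 4.5 Proof of Theorem 8

All subgradients of $\rho$ have $\mathbb L^{q'}$ norm at most $R$, and $R\ge1$. Put $\delta=u_J$ and
$$e_n=\Big(\int_0^\delta(Q+Q_n)^q\Big)^{1/q},\qquad W_n=\Big(\sum_{j=0}^J(2^{j/q'}b^*_{n,j})^{\bar q}\Big)^{1/\bar q},$$
where $b^*_{n,j}$ is associated with a fixed $\theta\in S$. By Lemmas 10(iii) and 12,
$$\mathbb Ee_n\ll\Big(\int_0^\delta Q^q\Big)^{1/q},\qquad\mathbb EW_n\ll\Big(\sum_{j=0}^Ja_j^{\bar q}\Big)^{1/\bar q}.$$
For every $\theta'\in\Theta$ we have $|K_{\theta'}(u)|\le\int_0^uQ$ and $|K_{n,\theta'}(u)|\le\int_0^uQ_n$. For $w\in\mathcal W_R$, the sum of these two bounds has $\nu_w$-integral over $]0,\delta]$ at most $\int_0^\delta(Q+Q_n)w\le Re_n$.

*Upper bound.* If $w$ attains the maximum in (2) for $Q_{n,\theta}$, then $v_n-v\le\int(K_{n,\theta}-K_\theta)\,d\nu_w$. The interval $]0,\delta]$ contributes at most $Re_n$. By (5) and (17), the interval $]\delta,1/2]$ contributes at most $4RW_n/\sqrt n$.

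The interval $]1/2,1]$ has mass at most $2$, and the integrand there is at most $2W_n/\sqrt n+e_n$. For $u\le1-\delta$ this follows from (5). For $u>1-\delta$ it follows from
$$(K_{n,\theta}-K_\theta)(u)=n^{-1/2}b_n(1)-\int_u^1(Q_{n,\theta}-Q_\theta).$$
Thus $v_n-v\ll R(W_n/\sqrt n+e_n)$.

*Lower bound.* Take $w\in M$, and apply (6) and (13) to the restriction of $\nu_w$ to $]\delta,1]$. This gives
$$v_n-v\ge\inf_{\theta'}\int K_{n,\theta'}\,d\nu_w-\min_{\theta'}\int K_{\theta'}\,d\nu_w\ge-\frac1{\sqrt n}\int_{]\delta,1]}D_n\,d\nu_w-Re_n .$$
By (13) and (17), the last integral has expectation $\ll R(\sum_{j\le J}a_j^{\bar q})^{1/\bar q}$. This proves (11).

Item 1 follows from (16) by letting $J\to\infty$. In Item 2 we have $a_j=O(2^{j(1+1/a)(1/2-\kappa)})$, and the last term of (11) is $O(2^{-J(1+1/a)\kappa})$. It suffices to take $2^{J(1+1/a)}$ of order $n$. ∎

## 5 Appendix

**Lemma 14** *Assume that $PH<\infty$. Let $\nu$ be a positive measure on $]0,1]$ with $\int(\int_0^uQ)\,\nu(du)<\infty$, and put $m_\nu=\min_\Theta\int K_\theta\,d\nu$. There exist a point $\theta_0\in\Theta$, a measurable $\mathbb H$-valued function $s$ with $\|s\|\le H$, and a jointly measurable family $\zeta_u(x)\in[0,1]$ with $P\zeta_u=u$, such that $\tilde\ell_\theta=\ell_{\theta_0}+\langle s,\theta-\theta_0\rangle$ has the following properties. Outside one $P$-null set, for all $u$, $\theta$ and $t$,*
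$$h_u(\theta,t)\ge\zeta_u\tilde\ell_\theta-t(\zeta_u-u), \tag{19}$$
*and*
$$\int P(\zeta_u\tilde\ell_\theta)\,\nu(du)\ge m_\nu\quad\text{for all }\theta\in\Theta. \tag{20}$$
*Consequently, almost surely, (6) holds for all $\theta\in\Theta$.*

**Proof.** The measure $u\,\nu(du)$ is finite, since $Q\ge1$. Let $\mathcal Z$ be the set of $\zeta\in\mathbb L^2(u\,\nu(du)\otimes P)$ such that $0\le\zeta\le1$ and $P\zeta_u=u$ for $\nu$-almost all $u$. It is convex and weakly compact. Put
$$F(\theta,\zeta)=\int P(\zeta_u\ell_\theta)\,\nu(du).$$
Since $|P(\zeta_u\ell_\theta)|\le\int_0^uQ$, the affine function $F(\theta,\cdot)$ is the uniform limit on $\mathcal Z$ of the integrals over $[\delta,1]$. Hence it is weakly continuous. Also, $F(\cdot,\zeta)$ is convex and Lipschitz.

We have $P(\zeta_u\ell_\theta)\le K_\theta(u)$, with equality for
$$\zeta_u=\mathbf 1_{\ell_\theta>Q_\theta(u)}+c(u)\mathbf 1_{\ell_\theta=Q_\theta(u)},$$
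where $c(u)\in[0,1]$ is chosen so that $P\zeta_u=u$. So $\max_{\mathcal Z}F(\theta,\cdot)=\int K_\theta\,d\nu$. By the minimax theorem and the compactness of $\mathcal Z$, there is $\zeta\in\mathcal Z$ with $\min_\Theta F(\cdot,\zeta)=m_\nu$. We set $\zeta_u\equiv u$ for the exceptional values of $u$ and for $u=1$.

Let $z=\int\zeta_u\,\nu(du)$. Then $P(zH)<\infty$ and $F(\theta,\zeta)=P(z\ell_\theta)$. With the extension of the loss made in Section 4, this is a continuous convex function on $\mathbb H$. Let $\theta_0$ minimise it over $\Theta$. It has a subgradient $y$ at $\theta_0$ such that $\langle y,\theta-\theta_0\rangle\ge0$ on $\Theta$.

By the result on subgradients of integrals recalled in Section 4.1, $y=P(zs)$ for some measurable subgradient $s$ of the loss at $\theta_0$. (On $\{z=0\}$, any measurable subgradient will do.) Thus $\|s\|\le H$ and $\tilde\ell_\theta\le\ell_\theta$. Moreover,
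$$P(z\tilde\ell_\theta)=m_\nu+\langle y,\theta-\theta_0\rangle\ge m_\nu,$$
which is (20). Inequality (19) is immediate for $u=1$, and for $u<1$ it follows from
$$(\ell_\theta-t)_+\ge\zeta_u(\ell_\theta-t)\ge\zeta_u(\tilde\ell_\theta-t).$$

Finally, integrate (19) against $P_n$ with $t=Q_{n,\theta}(u)$. By (4),
$$K_{n,\theta}(u)\ge P(\zeta_u\tilde\ell_\theta)+(P_n-P)(\zeta_u\tilde\ell_\theta)-Q_{n,\theta}(u)\,(P_n-P)\zeta_u ,$$
the last term being absent for $u=1$. Almost surely, all terms are $\nu$-integrable, because $P_n(zH)<\infty$ and $Q_{n,\theta}$ is bounded. Integrating and using (20), we obtain (6). ∎
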